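# Optimal number of spins for L0 regularization-based compressed sensing with affine readout in the sparse limit

Claude

*Autonomous unpublished manuscript*

## Abstract

To run L0-regularization-based compressed sensing (L0-RBCS) entirely on an Ising machine, the signal values must be encoded in spins. Existing formulations spend at least one spin on each bit of each of the $N$ signal elements. We show that, for small sparseness $a$, one spin can do the work of about $\frac12\log_2(1/a)$ such bits, and that no affine readout does better. For i.i.d. sparse signals whose non-zero elements have a bounded density and finite variance, an affine readout of $\nu N$ spins has relative error at least $a^{\nu/2}$, up to a power of $\ln(1/a)$. For every integer $D\ge1$, we construct a quadratic Hamiltonian on $(D+o(1))N$ spins whose ground state attains this bound with $\nu=D$. This holds for Gaussian observation matrices, exponentially decaying signal tails, noise level at most $a^{D/2}$, and compression rate $\alpha=\kappa a$ with fixed $\kappa>1+2/D$, as $N\to\infty$ and then $a\to0$. Without noise, one linear program then reconstructs the signal exactly. The results concern ground states, not the time needed to find them.

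## 1. Introduction

Ising machines, such as the coherent Ising machine (CIM), minimize quadratic functions of binary variables. A real unknown must be written in terms of spins, so the number of spins limits both the size of a problem and the precision of its solution. We study this limitation for L0-RBCS, which estimates an $N$-dimensional signal from an $M$-dimensional observation $y$ by minimizing

$$\mathcal E(x)=\tfrac12\|y-Ax\|^2+\lambda\|x\|_0,\qquad\lambda>0. \tag{1}$$

The sparseness $a$ is the fraction of non-zero signal elements, and $\alpha=M/N$ is the compression rate.

Aonishi, Mimura, Okada and Yamamoto [1] assigned the support to a CIM with $N$ spins and the signal values to a classical processor, and alternated between the two. Their macroscopic equations have a near-perfect solution almost up to the theoretical limit $a=\alpha$. In their noiseless simulations, however, the alternation does not reach this limit from a zero initial state. They proposed, as future work, to place both the support and the values on the CIM. Later studies improved the dynamics and the hardware while keeping the alternation [2–4].

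Single-Hamiltonian formulations are known for binary signals [5, 6] and for quantized signals [7, 8]. The closest work is that of Romano et al. [8], who aimed at a small number of spins and used a fixed-point expansion of each element. With $p$-bit values, this takes at least $Np$ spins. Sharing spins between correlated variables has been proposed as a heuristic [9]. A signal with $k$ non-zero elements contains only about $k(p+\log_2(N/k))$ bits, but it has been unclear how much of this saving a quadratic Hamiltonian can realize.

In this paper, we answer this question for affine readouts. In the range of parameters given in Corollary 3, the number of spins that is necessary and sufficient is

$$(2+o(1))\,\frac{Np}{\log_2(N/k)}. \tag{2}$$

The construction includes the L0 penalty and all auxiliary spins. For noiseless Gaussian observations in the sparse limit, it yields exact reconstruction whenever $\alpha/a>3$, from one ground state of about $N$ spins and one linear program. With about $DN$ spins, the condition becomes $\alpha/a>1+2/D$.

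Several ingredients are classical. The lower bound adapts the variance argument for coin weighing [10, 11]. The representation of integer sets by subset sums of few generators was studied in [12]. The construction uses lines over a finite field as sets with small intersections [13], together with perfect hash families [14]. The reconstruction proof is a union bound of the kind used by Wu and Verdú [15], and the final linear program is that of Vaswani and Lu [16]. To our knowledge, the encoding and the count (2) are new.

## 2. Methods

### 2.1. Configuration of the single-Hamiltonian system

The machine returns a configuration $\sigma\in\{0,1\}^n$. An *affine readout* is an estimate

$$\hat x=b+B\sigma+Ry, \tag{3}$$

where $(b,B,R)$ is independent of the signal. It may be random and may depend on $A$. We write $m$ for an upper bound on the rank of $R$.

An affine readout keeps the data term of (1) quadratic in $\sigma$. Binary, unary, one-hot and domain-wall encodings all have this form with $R=0$, as does our construction.

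### 2.2. Encoding of one non-zero element

Let $\ell$ be a prime and let $2\le q\le\ell$. Identify $\ell^2$ signal elements with the plane $\mathbb F_\ell^2$, and consider the lines

$$E_{j,c}=\{(X,Y):Y+jX\equiv c \pmod \ell\},\qquad 0\le j<q,\quad 0\le c<\ell.$$

Give each line a spin that adds $1$ along that line. Give each point a spin that subtracts $1$ at that point.

Switch on $t+1$ lines through a point $i$. These lines meet nowhere else, so their sum is $t+1$ at $i$ and is $0$ or $1$ at every other point. Now switch on the spins of all covered points. The result is $t$ at $i$ and exactly zero elsewhere.

Thus $\ell^2+q\ell$ spins can place any digit $0\le t<q$ at any position. When $q\ll\ell$, this is about one spin per element, instead of $\log_2q$.

### 2.3. Hamiltonian for the whole signal

Fix integers $s,D\ge1$, and put

$$W=s^2\ell^2,\qquad J=\lceil s\log_2W\rceil .$$

Append fewer than $W$ zero columns to $A$ so that the dimension $N'$ is a multiple of $W$. Divide the elements into blocks of size $W$, and define

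$$\mathcal V=\{v\in\mathbb Z^{N'}:\ \|v\|_\infty<q^D,\ \text{each block contains at most } s \text{ non-zero elements}\}.$$

In each block, fix $J$ partitions into $s^2$ *cells* of size $\ell^2$, such that any $s$ elements lie in distinct cells of at least one partition. Appendix B shows that these exist. Identify every cell with $\mathbb F_\ell^2$.

A *unit* $\gamma$ is a cell $\Pi_\gamma$ of one of these partitions together with a sign $e_\gamma=\pm1$. Its lines are denoted $E^\gamma_{j,c}$. A block has $2Js^2$ units and the following spins, where $0\le d<D$ indexes the digits.

| Spin | Role |
|---|---|
| $u_\gamma$ | activates the unit |
| $w_{\gamma,j,c}$, $0\le j<q$ | selects one line in each direction |
| $\tau_{\gamma,d,j,c}$, $1\le j<q$ | uses a selected line in digit $d$ |
| $z_{d,i}$, one for each element $i$ | subtracts $1$ from digit $d$ of element $i$ |
| $\theta_{\gamma,j},\theta'_{\gamma,j}$, $1\le j\le q-2$, and $\chi_1,\dots,\chi_s$ | slack variables |

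Write $c_{\gamma,j}=\sum_cc\,w_{\gamma,j,c}$ and $t_{\gamma,d}=\sum_{j,c}\tau_{\gamma,d,j,c}$. We impose five constraints:

- **(C1)** $u_\gamma u_{\gamma'}=0$ for distinct units whose cells intersect.
- **(C2)** $\sum_\gamma u_\gamma=\chi_1+\dots+\chi_s$.
- **(C3)** $\sum_cw_{\gamma,j,c}=u_\gamma$.
- **(C4)** $c_{\gamma,j+1}-2c_{\gamma,j}+c_{\gamma,j-1}=\ell(\theta_{\gamma,j}-\theta'_{\gamma,j})$.
- **(C5)** $\tau_{\gamma,d,j,c}(1-w_{\gamma,j,c})=0$.

Let $P_0$ be the sum of the products in (C1) and (C5) and the squared residuals of (C2)–(C4). On the block, the $d$-th digit vector is $v_d=F_d-z_d$, where

$$F_d=\sum_\gamma e_\gamma\Big(\sum_cw_{\gamma,0,c}\mathbf 1_{E^\gamma_{0,c}}+\sum_{j\ge1,\,c}\tau_{\gamma,d,j,c}\mathbf 1_{E^\gamma_{j,c}}\Big)+\sum_{\gamma:\,e_\gamma=-1}u_\gamma\mathbf 1_{\Pi_\gamma}. \tag{4}$$

The penalty of the block is

$$(2DJWq^2+1)\,P_0+\sum_d\Big(\|v_d\|^2-\sum_\gamma t_{\gamma,d}^2\Big). \tag{5}$$

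Let $P(\sigma)$ be the sum of (5) over all blocks. Let $u(\sigma)$ be the sum of all $u_\gamma$, and let $v(\sigma)=\sum_dq^dv_d$. For a grid spacing $\Delta>0$, the readout is $\hat x=\Delta v(\sigma)$ and the Hamiltonian is

$$\mathcal H(\sigma)=\tfrac12\|y-\Delta Av(\sigma)\|^2+\lambda u(\sigma)+\Gamma P(\sigma),\qquad\Gamma>\tfrac12\|y\|^2. \tag{6}$$

Since $v_d$, $t_{\gamma,d}$ and $u$ are linear in the spins, $\mathcal H$ is quadratic.

### 2.4. Precondition and error measure

In Theorems 1 and 4, the elements of $x$ are i.i.d. with law $(1-a)\delta_0+a\,g$, and $x$ is independent of $A$. The density $g$ is fixed, is bounded by $G$, and has a finite second moment $\langle x^2\rangle$. We put

$$k=aN,\qquad L=\ln(1/a).$$

The *relative error* is $\|\hat x-x\|/\sqrt k$, which is the root-mean-square error divided by $\sqrt a$.

## 3. Results

### 3.1. Lower bound for every affine readout

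The first result places no restriction on how $\sigma$ is produced. It covers every observation matrix, Hamiltonian and machine dynamics.

**Theorem 1.** *Suppose that a readout (3) has relative error at most $\varepsilon\le1/3$ with probability at least $1/2$. Put $K=\ln(1/\varepsilon)$ and $T=\lceil K/a\rceil$. Then*

$$\frac n2\ln(CT)\ \ge\ (N-m)K-N\ln(C\sqrt K)-(T+2)\ln2, \tag{7}$$

*where $C$ depends only on $g$.*

*In particular, for each $\nu>0$ there is a constant $C'$ such that the following holds for all sufficiently small $a$ and then all sufficiently large $N$. If $n\le(\nu+1/L)N$ and $m\le N/L$, the relative error exceeds $a^{\nu/2}L^{-C'}$ with probability at least $1/2$.*

The idea is to add about $1/a$ independent signals. Their sum is dense, so describing it takes about $N\log_2(1/\varepsilon)$ bits. By linearity, it is described by the sum of their spin configurations, and each entry of that sum carries only about $\frac12\log_2(1/a)$ bits. The proof is in Appendix A.

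### 3.2. Size and exactness of the Hamiltonian

**Theorem 2.** *The Hamiltonian (6) has at most $DN'(1+7Jq/\ell)$ spins. For every $A$ and $y$, the readout of every ground state minimizes $\mathcal E$ over $\Delta\mathcal V$.*

A random permutation of the elements removes the restriction on blocks. Let $\mathcal G_p=\{\Delta v:v\in\mathbb Z^N,\ \|v\|_\infty<2^p\}$ be the full fixed-point grid.

**Corollary 3.** *Let $N,k\to\infty$ with $\ln(N/k)/\ln\ln N\to\infty$.*

*(i) Fix any instance for which $\mathcal E$ has a minimizer over $\mathcal G_p$ with at most $k$ non-zero elements. After a uniformly random permutation of the elements, a Hamiltonian (6) with at most*

$$(1+o(1))\,N\left\lceil\frac{(2+o(1))\,p}{\log_2(N/k)}\right\rceil$$

*spins has, with probability at least $1-1/N$, only ground states whose readouts minimize $\mathcal E$ over $\mathcal G_p$.*

*(ii) Suppose also that $p\to\infty$ and $\ln p=o(\ln(N/k))$. If the range of a random map $\sigma\mapsto b+B\sigma$ contains each $k$-sparse vector of $\mathcal G_p$ with probability at least $2/3$, then*

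$$n\ge(2-o(1))\,\frac{Np}{\log_2(N/k)}.$$

When in addition $p/\ln(N/k)\to\infty$, the two bounds agree and give (2). The proofs are in Appendix B.

### 3.3. Reconstruction from Gaussian observations

**Theorem 4.** *Fix an integer $D\ge1$ and a number $\kappa>1+2/D$. Assume that $\int e^{c|t|}g(t)\,dt<\infty$ for some $c>0$. Let $M=\lceil\kappa aN\rceil$ and*

$$y=Ax+\beta\zeta,\qquad 0\le\beta\le a^{D/2},$$

*where $A$ has i.i.d. $\mathcal N(0,1/M)$ entries and $\zeta$ is an independent standard Gaussian vector.*

*There is a constant $C=C(D,\kappa,g)$ such that, for every sufficiently small $a$, a Hamiltonian (6) with at most $(D+1/L)N$ spins has the following properties with probability tending to one as $N\to\infty$.*

*(i) The readout $\hat x$ of every ground state has relative error at most $a^{D/2}L^C$.*

*(ii) If $\beta=0$ and $\hat S$ is the support of $\hat x$, then $x$ is the unique solution of*

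$$\min_{x'}\sum_{i\notin\hat S}|x'_i|\quad\text{subject to}\quad Ax'=y. \tag{8}$$

The proof is in Appendix C. All four densities used in [1] satisfy the assumptions. By Theorem 1, no affine readout of the same number of spins can improve the exponent $D/2$.

### 3.4. Comparison with elementwise encodings and L1 minimization

Suppose that $R=0$ and each spin contributes to only one element. An element with $n_i$ spins takes at most $2^{n_i}$ values. At least half the mass of $g$ lies farther than $2^{-n_i}/(4G)$ from all of them. By convexity, the mean squared relative error is at least $4^{-n/N}/(32G^2)$. With about $DN$ spins it therefore stays bounded away from zero as $a\to0$, whereas the error in Theorem 4 is $a^{D/2-o(1)}$.

At least $(1-o(1))N$ spins are needed when $m=o(N)$. The readout lies in an affine subspace of dimension at most $n+m$, so its mean squared relative error is at least $(1-(n+m)/N)(1-a)\langle x^2\rangle$.

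L1 minimization with Gaussian matrices requires $\alpha\sim2a\ln(1/a)$ in the sparse limit [17]. For $D=1$, Theorem 4 requires only a fixed ratio $\alpha/a>3$, and uses asymptotically as many spins as the hybrid system of [1].

## 4. Discussion

### 4.1. Summary and conclusion

Under the assumptions of Theorem 4, the best relative error of an affine readout of $(D+1/L)N$ spins is $a^{D/2}$, up to a power of $L$. A single quadratic Hamiltonian attains it. The sufficient compression rate $(1+2/D)a$ approaches the theoretical limit as $D$ grows. The saving comes from sharing spins between elements, which sparsity allows even when the elements are statistically independent.

### 4.2. Scope of the assumptions

Theorem 1 does not cover nonlinear readouts, or encodings in which $B$ is recomputed from $y$, as it is in [1]. It does cover repeated runs followed by one affine readout, with $n$ the total number of spins read.

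The advantage is asymptotic. With the unoptimized constants used here, it appears only at very small $a$. The Hamiltonian also needs dense couplings with a wide range of strengths. We do not claim that a physical CIM finds its ground state efficiently.

### 4.3. Directions for improvement

For non-integer $\nu>1$, our results place the optimal error exponent between $\lfloor\nu\rfloor/2$ and $\nu/2$. We have also not shown that the compression rate $(1+2/D)a$ is necessary. The optimality proved here concerns the number of spins for a given accuracy.

## Appendix A. Derivation of the lower bound

We use the following count here and in Appendix C. For $r\ge1$,

$$\text{a ball of radius } r\sqrt d \text{ in } \mathbb R^d \text{ contains at most } (7r)^d \text{ integer points.} \tag{A.1}$$

Indeed, the unit cubes around those points lie in a ball of radius $(r+\frac12)\sqrt d$, whose volume is at most $(\sqrt{2\pi e}\,(r+\frac12))^d$.

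**Step 1: Fixing the readout.** Let $Q$ be the projection onto the orthogonal complement of the range of $R$. Since $(b,B,R)$ is independent of $x$, we can fix a value of it for which

$$\mathcal X=\{x:\ \|Q(x-b-B\sigma)\|\le\varepsilon\sqrt k\ \text{ for some }\sigma\in\{0,1\}^n\}$$

has probability at least $1/2$. For $x\in\mathcal X$, let $\sigma(x)$ be the first such configuration in lexicographic order. Then

$$x=Q(b+B\sigma(x))+e(x)+f(x),\qquad \|e(x)\|\le\varepsilon\sqrt k,\qquad f(x)=(I-Q)x.$$

**Step 2: Covering a sum of signals.** Draw $T$ independent signals conditioned on $\mathcal X$. For one draw, the traces of the covariance matrices of $\sigma$, $e$ and $f$ are at most $n/4$, $\varepsilon^2k$ and $2\langle x^2\rangle k$.

Apply Markov's inequality to each of the three sums. With probability at least $1/4$, they all lie within the respective distances

$$\sqrt{Tn},\qquad2\varepsilon\sqrt{Tk},\qquad\sqrt{8\langle x^2\rangle Tk}$$

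of their means. By (A.1), the first sum then has at most $(49T)^{n/2}$ possible values. The third lies in a ball of dimension at most $m$, which can be covered by $(C/\varepsilon)^m$ balls of radius $\varepsilon\sqrt{Tk}$.

Hence, with probability at least $1/4$, the sum $X$ of the signals lies in a fixed union of at most $(49T)^{n/2}(C/\varepsilon)^m$ balls of radius $\rho=3\varepsilon\sqrt{Tk}$. For $T$ unconditioned signals, this probability is at least $2^{-T-2}$.

**Step 3: Probability of one ball.** Without conditioning, the elements of $X$ are independent. Each is zero with probability $(1-a)^T\le\varepsilon$ and otherwise has a density bounded by $G$. Since $Ta\le2K$, we have $\rho^2/N\le18\varepsilon^2K$. For any center $h$,

$$\Pr(\|X-h\|\le\rho)\le e^N\prod_i\mathbb E\,e^{-N(X_i-h_i)^2/\rho^2}\le\big[e\,\varepsilon\,(1+G\sqrt{18\pi K})\big]^N.$$

Combining this with Step 2 gives

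$$2^{-T-2}\le(49T)^{n/2}(C/\varepsilon)^m(C\varepsilon\sqrt K)^N.$$

We may assume $m\le N$. Taking logarithms and enlarging $C$ proves (7).

For the last assertion, take $K=\nu L/2+C'\ln L$, which is at most $\nu L$ for small $a$. Divide (7) by $N$ and let $N\to\infty$. The left side is at most $\nu L/2+O(\ln L)$, and the right side is at least $K-O(\ln L)$. The implied constants do not depend on $C'$, so (7) fails when $C'$ is large. ∎

## Appendix B. Derivation of the properties of the Hamiltonian

### B.1. Proof of Theorem 2

**Existence of the partitions.** In a uniformly random partition into $s^2$ equal cells, two given elements share a cell with probability at most $1/s^2$. A given set of $s$ elements therefore fails to be separated with probability less than $1/2$. There are at most $W^s\le2^J$ such sets. With positive probability, $J$ independent partitions separate them all.

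**Number of spins.** A unit has

$$1+q\ell+D(q-1)\ell+2(q-2)\le3Dq\ell$$

spins. A block therefore has at most $DW+6DJs^2q\ell+s\le DW(1+7Jq/\ell)$ spins.

**States with zero penalty.** Consider one block. Since $t_{\gamma,d}\le q\ell$, we always have $\sum_{d,\gamma}t_{\gamma,d}^2\le2DJWq^2$. Also, $P_0$ is a non-negative integer. Thus (5) is at least $1$ whenever $P_0\ne0$.

Suppose that $P_0=0$. By (C1) and (C2), at most $s$ units are active, and their cells are disjoint. By (C3) and (C5), all $w$ and $\tau$ spins of an inactive unit vanish.

An active unit selects one line in each direction. By (C4),

$$c_{\gamma,j}\equiv c_{\gamma,0}+j(c_{\gamma,1}-c_{\gamma,0})\pmod\ell.$$

All its selected lines therefore pass through the point $i_\gamma=(c_{\gamma,1}-c_{\gamma,0},\,c_{\gamma,0})$, and no two meet elsewhere. Exactly $t_{\gamma,d}+1$ of them enter (4), and $0\le t_{\gamma,d}<q$.

The vector $F_d$ consequently has three kinds of entries.

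| Position | Value of $F_d$ | Unique $z\in\{0,1\}$ minimizing $(F_d-z)^2$ | Resulting $v_d$ |
|---|---|---|---|
| $i_\gamma$ with $e_\gamma=+1$ | $t_{\gamma,d}+1$ | $1$ | $t_{\gamma,d}$ |
| $i_\gamma$ with $e_\gamma=-1$ | $-t_{\gamma,d}$ | $0$ | $-t_{\gamma,d}$ |
| any other | $0$ or $1$ | $F_d$ | $0$ |

It follows that $\|v_d\|^2-\sum_\gamma t_{\gamma,d}^2$ is a non-negative integer. It vanishes exactly when $z_d$ is as in the table.

Therefore $P$ is always a non-negative integer, and

$$P(\sigma)=0\quad\Longrightarrow\quad v(\sigma)\in\mathcal V\ \text{ and }\ u(\sigma)\ge\|v(\sigma)\|_0. \tag{B.1}$$

**Representation of every $v\in\mathcal V$.** In each block, choose a partition that separates the non-zero elements. For each non-zero element $i$:

1. Activate the unit of that partition that contains $i$ and has the sign of that element.
2. Select its $q$ lines through $i$.
3. If the $d$-th base-$q$ digit of the absolute value of that element is $t$, set $\tau_{\gamma,d,j,c}=w_{\gamma,j,c}$ for $1\le j\le t$.

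Set all remaining $u$, $w$ and $\tau$ spins to zero. The left side of (C4) is a multiple of $\ell$ with absolute value less than $2\ell$, so its slack spins can be chosen to satisfy it. Choose $\chi$ to satisfy (C2), and choose $z$ as in the table. This state has $P=0$, $v(\sigma)=v$ and $u(\sigma)=\|v\|_0$. Its energy is $\mathcal E(\Delta v)$.

In particular, some state has energy $\mathcal E(0)<\Gamma$, so every ground state has $P=0$. By (B.1), its energy is at least $\mathcal E(\Delta v(\sigma))$. By the representation above, its energy is at most $\min_{\Delta\mathcal V}\mathcal E$. ∎

### B.2. Proof of Corollary 3

If $Z$ is binomial or hypergeometric with mean at most $s/2$, then $\mathbb E\,2^Z\le e^{s/2}$ [18]. Hence

$$\Pr(Z\ge s)\le e^{s/2}2^{-s}\le e^{-s/6}. \tag{B.2}$$

(i) Put $s=\lceil12\ln N\rceil$ and $k_1=\max(k,s^2)$. By Bertrand's postulate, there is a prime $\ell$ with

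$$\frac N{8k_1s}\le\ell^2\le\frac N{2k_1s}.$$

Take $q=\lfloor\ell/(J\ln N)\rfloor$ and $D=\lceil p/\log_2q\rceil$. Then $W=o(N)$, $Jq/\ell=o(1)$ and

$$\log_2q=\tfrac12\log_2(N/k)-O(\ln\ln N).$$

Theorem 2 gives the stated number of spins.

After the permutation, each block contains on average at most $kW/N\le s/2$ non-zero elements of the given minimizer. By (B.2) and a union bound, this minimizer lies in $\Delta\mathcal V$ with probability at least $1-1/N$.

Since $q^D$ may exceed $2^p$, we must also exclude values outside $\mathcal G_p$. Give each unit $p$ further spins $\omega_{\gamma,h}$, and add

$$\Big(\sum_dq^dt_{\gamma,d}-\sum_{h=0}^{p-1}2^h\omega_{\gamma,h}\Big)^2$$

to $P_0$. The proof in B.1 then applies with the bound $2^p$ in place of $q^D$ in $\mathcal V$. The number of added spins is $2JpN'/\ell^2=o(DN)$, because $p\le D\log_2q$. The Hamiltonian in (i) is (6) with this range constraint included.

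(ii) Rescale so that $\Delta=2^{-p}$. Apply Theorem 1 with sparseness $k/(2N)$, with $g$ uniform on $[-1,1]$, and with $m=0$. With probability $1-o(1)$, the signal is $k$-sparse. Rounding it toward zero then gives a vector of $\mathcal G_p$ with relative error at most $2^{1-p}$. This vector is in the range of the map with probability at least $2/3$.

Thus (7) holds with $K=(p-1)\ln2$. Here $T=O(KN/k)=o(NK)$ and $\ln(CT)=(1+o(1))\ln(N/k)$, which proves the claim. ∎

## Appendix C. Details of the reconstruction analysis

Constants in this appendix depend only on $D$, $\kappa$ and $g$. We fix a sufficiently small $a$ and let $N\to\infty$.

**Step 1: Parameters.** Put $s=\lceil L^2\rceil$ and $\delta=L^{-2}$. Choose a prime $\ell$ with $1/(8as)\le\ell^2\le1/(2as)$, and set

$$q=\Big\lfloor\frac{\ell}{8DJL}\Big\rfloor,\qquad\Delta=2L^2q^{-D},\qquad\lambda=5\kappa L^2\Delta^2.$$

Then $aW\le s/2$, $J=O(L^3)$ and $a^{-1/2}L^{-6}\le q\le a^{-1/2}$. Hence

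$$a^{D/2}\le\Delta\le a^{D/2}L^{6D+3}. \tag{C.1}$$

By Theorem 2, there are at most $(D+7/(8L))N'\le(D+1/L)N$ spins. A minimizer of $\mathcal E$ over $\Delta\mathcal V$ vanishes on the appended elements, since $\lambda>0$.

**Step 2: Energy of the ground state.** Define $x^\circ\in\Delta\mathcal V$ as follows. Erase every block of $x$ that has more than $s$ non-zero elements. Erase every element of absolute value above $L^2$. Round the remaining elements to the nearest multiple of $\Delta$.

By (B.2), the tail assumption and (C.1),

$$\mathbb E(x_i-x_i^\circ)^2\le a\Big(\frac{\Delta^2}4+\int_{|t|>L^2}t^2g(t)\,dt+\langle x^2\rangle e^{-s/6}\Big)\le\frac{a\Delta^2}2.$$

Let $S$ be the support of $x$. By the law of large numbers over blocks, with probability tending to one,

$$\|x-x^\circ\|^2\le\Delta^2k,\qquad\big||S|-k\big|\le\delta k,\qquad\#\{i\in S:|x_i|\le\delta\}\le3G\delta k. \tag{C.2}$$

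Fix such an $x$. With probability tending to one, $\|A(x-x^\circ)\|^2\le2\Delta^2k$ and $\|\beta\zeta\|^2\le2\Delta^2M$. On this event,

$$\mathcal E(x^\circ)\le4\Delta^2M+\lambda(1+\delta)k\le\lambda(1+2\delta)k.$$

The readout of a ground state has no larger cost. Therefore $\|y-A\hat x\|^2\le12L^2\Delta^2M$, and

$$\|\hat x\|_0\le k':=\lfloor(1+2\delta)k\rfloor,\qquad\|A(\hat x-x)\|\le4L\Delta\sqrt M. \tag{C.3}$$

**Step 3: Counting competing vectors.** For $r\ge\Delta$, consider the vectors $x'\in\Delta\mathbb Z^N$ with

$$\|x'\|_0\le k',\qquad r\sqrt k<\|x'-x\|\le2r\sqrt k. \tag{C.4}$$

By (A.1), at most $(14r/\Delta)^{k'}$ of them have any given support. The number of possible supports is at most $(eN/k')^{k'}\le(C/a)^k$.

There are far fewer supports when $r\le L^{-3}$. In that case, $x'$ vanishes on at most $4r^2k/\delta^2\le4\delta k$ elements with $|x_i|>\delta$. Together with (C.2) and $\|x'\|_0\le k'$, this shows that its support belongs to

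$$\mathcal F=\{S':\ |S'|\le k',\ |S'\triangle S|\le C_0\delta k\}$$

for a constant $C_0$. This deduction uses only the upper bound on the distance in (C.4). Moreover,

$$\ln|\mathcal F|\le C_0\delta k\ln\frac{e}{C_0\delta a}\le\frac{Ck}L. \tag{C.5}$$

**Step 4: Union bound.** For fixed $x'$, the ratio $\|A(x'-x)\|^2/\|x'-x\|^2$ has the law of $\chi_M^2/M$. Since $\Pr(\chi_M^2\le t^2M)\le(\sqrt e\,t)^M$, a vector in (C.4) satisfies the second inequality of (C.3) with probability at most

$$(9\sqrt\kappa\,L\Delta/r)^M.$$

Put $r_0=\Delta L^{2(\kappa+1)/(\kappa-1)}$. For $r\ge r_0$ the base of this power is less than one, and $M\ge\kappa k$. Hence the probability that some vector in (C.4) satisfies (C.3) is at most $\psi(r)^k$, where

$$\psi(r)=CL^\kappa\Big(\frac\Delta r\Big)^{\kappa-1-2\delta}\times\begin{cases}1,&r\le L^{-3},\\ 1/a,&r>L^{-3}.\end{cases}$$

For small $a$, we have $r_0\le L^{-3}$ and $\kappa-1-2\delta\ge(\kappa-1)/2$. In the first range, $\psi(r)\le C/L$. In the second range, (C.1) gives

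$$\psi(r)\le a^{(\kappa-1)D/2-1-o(1)}\qquad(a\to0).$$

This tends to zero because $\kappa>1+2/D$.

Thus $\psi\le1/2$ in both ranges, and within each range it decreases geometrically along $r=2^jr_0$. The sum of $\psi(2^jr_0)^k$ over $j\ge0$ therefore tends to zero as $N\to\infty$. With probability tending to one, every ground state satisfies $\|\hat x-x\|\le r_0\sqrt k$. By (C.1), this proves (i). It also shows that $\hat S\in\mathcal F$.

**Step 5: Exact reconstruction.** We use the following standard result [19, Chapter 9]. There are absolute constants $c_1,C_1>0$ such that, if $M_1\ge C_1t\ln(eN_1/t)$, L1 minimization with an $M_1\times N_1$ i.i.d. centered Gaussian matrix uniquely recovers every $t$-sparse vector with probability at least $1-2e^{-c_1M_1}$.

Fix $S'\in\mathcal F$. The columns of $A$ in $S'$ are almost surely linearly independent. Project the constraint $Ax'=y$ onto the orthogonal complement of their span. Conditionally on those columns, the other projected columns form an i.i.d. Gaussian matrix with at least $M-k'\ge(\kappa-1)k/2$ rows.

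Problem (8), with $S'$ in place of $\hat S$, is L1 minimization for this matrix. The part of $x$ outside $S'$ has at most $t=\lceil C_0\delta k\rceil$ non-zero elements, and $t\ln(eN/t)=O(k/L)$. This part is therefore recovered except with probability $2e^{-c_1(\kappa-1)k/2}$. The constraint then determines the elements in $S'$.

By (C.5), a union bound makes this conclusion simultaneous for all $S'\in\mathcal F$ when $a$ is small. It therefore holds for $\hat S$, which proves (ii). ∎
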